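# A Short Analysis of Greedy for Maximum Coverage with Group Budget Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the maximum coverage problem with group budget constraints (MCG), a family of sets is divided into groups. We must cover as many elements as possible using at most $k$ sets, with at most one from each group. Chekuri and Kumar proved that the greedy algorithm with an $\alpha$-approximate oracle is an $(\alpha+1)$-approximation. We give a proof that needs no pairing of optimal sets with greedy rounds and no induction. It labels each group with one number and observes that Greedy's groups carry the largest labels. The same idea handles the cost version, when costs are positive and each set is feasible by itself. There it gives the ratio $3\alpha+2$, previously obtained by Farbstein and Levin.

## 1 Introduction

The maximum coverage problem asks for $k$ sets from a given family whose union is as large as possible. Chekuri and Kumar [4] introduced a variant in which the family is divided into groups, each with its own budget. They applied it to the $k$-traveling repairmen problem and to orienteering with time windows. In these applications the family is exponentially large and is accessed through an approximate oracle. This note concerns the analysis of the greedy algorithm on which the applications rest.

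**Maximum Coverage with Group Budgets (MCG):** The input is a finite ground set $X$ and a family of its subsets, partitioned into nonempty groups $G_1,\dots,G_\ell$. Copies of a set in different groups count as different members of the family. The goal is a feasible subfamily with the largest union. Throughout, $\alpha\ge1$.

In the *cardinality version*, a subfamily is feasible if it has at most $k$ sets and at most one from each group. Larger group bounds reduce to this case by duplicating groups. No feasible subfamily has more than $\ell$ sets, so we take $1\le k\le \ell$. Given $X'\subseteq X$ and $i$, an $\alpha$-approximate oracle returns a set $\mathcal A(X',i)\in G_i$ that maximizes $|S\cap X'|$ over $S\in G_i$ to within a factor $\alpha$.

In the *cost version*, each set has a cost $c(S)>0$. A subfamily $H$ is feasible if $c(H)\le B$ and $c(H\cap G_i)\le B_i$ for all $i$. We assume that each set is feasible by itself. The oracle $\mathcal B(X',i)$ maximizes $|S\cap X'|/c(S)$ over $S\in G_i$ to within a factor $\alpha$.

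The main theorem of [4] is the ratio $\alpha+1$ for the cardinality version. We prove it in full as Theorem 1. For the cost version, [4] states the ratio $6(\alpha+1)$ and omits the proofs of the supporting lemmas. Theorem 2 gives a complete proof of the ratio $3\alpha+2$. Neither proof uses an outside result.

**Earlier Proofs:** The feasible subfamilies in the cardinality version form a matroid, so for $\alpha=1$ the theorem goes back to Fisher, Nemhauser and Wolsey [6]. Goundan and Schulz [7] treat approximate oracles in general. The short proofs we know use one of three devices.

- *Pairing.* Chekuri and Kumar, following the multiple knapsack analysis of Chekuri and Khanna [3], renumber the groups and construct a bijection between Greedy's rounds and the optimum's groups. The bijection must fix the groups that the two solutions share. Calinescu, Chekuri, Pál and Vondrák [1] distribute the optimal elements among the rounds for more general constraints.
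- *Induction.* Lehmann, Lehmann and Nisan [8], for the related allocation problem, pass to a residual instance after each greedy step and bound how far its optimum falls.
- *Dual fitting.* Chakrabarty and Coté [2] construct a solution to the dual of an exponential-size linear program, using a chain of sets of ranks $1,\dots,k$.

**What Is Simplified:** We label a used group with the gain of its pick, and every unused group with the smallest gain. The labels depend only on Greedy's run. The pairing, the induction or the chain is then replaced by one fact: a sum of at most $k$ nonnegative labels is at most the sum of the $k$ largest. The optimum appears only in the last line and is never reordered, padded to size $k$ or modified. The earlier proofs are already short, and removing this step is the simplification we claim.

The ingredients have precedents. For used groups our bound is the comparison in Lemma 1 of [4], and when $k=\ell$ the two proofs coincide. Bounding every leftover set by the smallest gain is familiar for a single cardinality constraint; see [2, Section 2]. The labels can be read as a dual solution with one multiplier per budget, so [2] is the closest work in spirit. We have not seen the theorem proved by combining the two bounds in this way.

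The ratio $3\alpha+2$ is due to Farbstein and Levin [5], who write it as $a/(3+2a)$ with $a=1/\alpha$. We know that paper only through its abstract and make no comparison with its proof.

## 2 Analysis of the Greedy Algorithms

The *gain* of a pick is the number of elements that it covers for the first time. We write $C$ for the union of all picks, so the gains add up to $|C|$.

### 2.1 Cardinality Version

The algorithm is that of [4]. As its description there specifies, the oracle's answers are compared by their number of uncovered elements. Ties are broken arbitrarily.

> Algorithm **Greedy**
>
> Start with $H=\emptyset$ and $X'=X$, and repeat $k$ times:
>
> 1. For every group $G_i$ not yet used, let $A_i=\mathcal A(X',i)$.
> 2. Add to $H$ an $A_i$ with the largest $|A_i\cap X'|$, and delete its elements from $X'$.
>
> Output $H$.

If Greedy picks a set from $G_i$, let the label $g_i$ be the gain of that pick. If it never does, let $g_i$ be the smallest of the $k$ gains.

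**Lemma 1.** *Every $S\in G_i$ satisfies $|S\setminus C|\le\alpha g_i$.*

*Proof.* The group $G_i$ competed in a round with gain $g_i$, since a used group competed in its own round and an unused group competed in all rounds. In that round,
$$|S\setminus C|\le|S\cap X'|\le\alpha|A_i\cap X'|\le\alpha g_i.\qquad\square$$

**Theorem 1.** *With an $\alpha$-approximate oracle, Greedy has approximation ratio $\alpha+1$ for the cardinality version of MCG.*

*Proof.* Greedy's $k$ groups carry the $k$ largest labels, and these add up to $|C|$. A feasible solution takes one set from each of at most $k$ groups. By Lemma 1 it covers at most $\alpha|C|$ elements outside $C$, and hence at most $(\alpha+1)|C|$ in all. $\square$

**Corollary 1.** *If $k=\ell$, the ratio $\alpha+1$ also holds when an adversary chooses the order of the groups and the algorithm takes the oracle's answer from each in turn.*

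*Proof.* Every group is used, and in its own round $|A_i\cap X'|=g_i$. So both proofs above apply unchanged. $\square$

The bound is attained for every rational $\alpha$. Take disjoint nonempty sets $P,Q$ with $|Q|=\alpha|P|$, and let $G_1=\{P,Q\}$, $G_2=\{P\}$ and $k=2$. Greedy may begin by picking $P$ from $G_1$. It then covers only $P$, while the optimum covers $P\cup Q$.

### 2.2 Cost Version

This section is not needed for Theorem 1. It shows that the labels work for costs once gains are replaced by densities. The *density* of a pick is its gain divided by its cost. A group $G_i$ is *open* while $c(H\cap G_i)<B_i$, and *closed* afterwards.

The algorithm and its final three-way split come from [4]. We add a rule that stops it when nothing more can be gained, so it makes at most $|X|$ picks.

> Algorithm **CostGreedy**
>
> Start with $H=\emptyset$ and $X'=X$. While $c(H)<B$:
>
> 1. For every open group $G_i$, let $A_i=\mathcal B(X',i)$. If none of these sets meets $X'$, leave the loop.
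> 2. Add to $H$ an $A_i$ with the largest $|A_i\cap X'|/c(A_i)$, and delete its elements from $X'$.
>
> Let $H_3$ consist of the last pick if $c(H)\ge B$, and be empty otherwise. Let $H_2$ consist of the other picks that took their group's cost strictly above its budget. Let $H_1$ be the rest of $H$.
>
> Output whichever of $H_1,H_2,H_3$ has the largest union.

All three parts are feasible. Indeed, $c(H_1\cup H_2)<B$, and $H_1$ respects the group budgets by construction. The part $H_2$ has at most one set per group, and $H_3$ has at most one set.

Let $D$ be the union of the sets in $H_1\cup H_2$. At every oracle call, the elements covered so far lie in $D$.

Define labels at the end of the run. Let $\lambda$ be the smallest density of a pick if $c(H)\ge B$, and let $\lambda=0$ otherwise. For a closed group, let $\lambda_i$ be the smallest density of a pick from $G_i$. For an open group, let $\lambda_i=\lambda$. Then $\lambda_i\ge\lambda$, and every pick from $G_i$ has density at least $\lambda_i$.

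**Lemma 2.** *Every $S\in G_i$ satisfies $|S\setminus D|\le\alpha\lambda_i\,c(S)$.*

*Proof.* In some iteration, $G_i$ was open and $|A_i\cap X'|/c(A_i)\le\lambda_i$:

- If $G_i$ ends closed, take the iteration of its least dense pick.
- If it ends open and $c(H)\ge B$, take the iteration of the least dense pick overall.
- Otherwise take the final iteration, in which $A_i\cap X'=\emptyset$.

In that iteration, $|S\setminus D|\le|S\cap X'|\le\alpha\lambda_i\,c(S)$ by the oracle's guarantee. $\square$

**Theorem 2.** *Suppose that costs are positive and each set is feasible by itself. With an $\alpha$-approximate oracle, CostGreedy has approximation ratio $3\alpha+2$ for the cost version of MCG.*

*Proof.* Let $O$ be feasible, and put $\delta_i=c(H\cap G_i)-c(O\cap G_i)$. Then
$$\sum_i\lambda_i\delta_i=\lambda\bigl(c(H)-c(O)\bigr)+\sum_i(\lambda_i-\lambda)\delta_i\ \ge\ 0,$$
because $\lambda>0$ only if $c(H)\ge B\ge c(O)$, and $\lambda_i>\lambda$ only if $G_i$ is closed, in which case $\delta_i\ge0$. Together with Lemma 2, this gives
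$$\sum_{S\in O}|S\setminus D|\le\alpha\sum_i\lambda_i\,c(O\cap G_i)\le\alpha\sum_i\lambda_i\,c(H\cap G_i)\le\alpha|C|.$$
The last step holds because a pick $A$ from $G_i$ has gain at least $\lambda_i c(A)$. If the output covers $M$ elements, then $|D|\le2M$ and $|C|\le3M$. So $O$ covers at most $|D|+\alpha|C|\le(3\alpha+2)M$ elements. $\square$
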